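# Minimax rates for factor adjusted feature screening with non-Euclidean responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor adjusted Fréchet screening, proposed by Xu, Cai, Shi, Guo and Hu (2026), ranks $p$ predictors by the gain in Fréchet $R^2$ that each contributes beyond estimated latent factors. We determine how weak a signal can be screened from $n$ observations. We assume a fixed number of pervasive factors, sub-Gaussian predictors, and Fréchet objectives with growth exponent $\beta\ge2$. The response space is either bounded with bounded local entropy, or a closed convex subset of a Hilbert space carrying a sub-Gaussian response. Put $\varepsilon^2=(\log p)/n+1/p$. We show that the estimated gains converge uniformly at rate $\varepsilon^{1/(\beta-1)}$. The earlier rate was $\varepsilon^{1/\beta}$ up to logarithms, conditional on a sample curvature event that we remove. We then rank features by the distance between the two fitted regressions. If each gain is bounded by a multiple of the $\gamma$th moment of the truncated population distance, $1\le\gamma\le\beta$, this rule recovers the active set once the smallest gain dominates $\varepsilon^{\gamma/(\beta-1)}$. For correctly specified models of univariate distributions, this level is $(\log p)/n+1/p$. Both rates are minimax over our model classes, which permit misspecification. When $\gamma=\beta$, the screening level is also minimax among correctly specified models.

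**Keywords:** Factor model; Feature screening; Fréchet regression; Minimax lower bound.

## 1 Introduction

An imaging-genetics study may record a distribution of voxel intensities for each of a few hundred subjects, together with several hundred thousand correlated genetic markers. Individual markers explain little of the variation in such a response. The usefulness of a screening guarantee therefore depends on the smallest effect that it covers.

Global Fréchet regression (Petersen and Müller, 2019) provides a linear model for responses in a metric space. Tian, Kang and Zhong (2025) used its coefficient of determination to carry sure independence screening (Fan and Lv, 2008) to this setting. Xu et al. (2026) allowed for strongly correlated predictors. They estimate latent factors by principal components and score feature $k$ by an estimate $\widehat\Delta_k$ of its gain $\Delta_k$ in Fréchet $R^2$ over the factors. Their main result, Theorem 3.1, is
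$$
\max_k|\widehat\Delta_k-\Delta_k|=O_p(r_{n,p}),\qquad r_{n,p}=\Big(\sqrt{\tfrac{\log(np)}{p}}+\sqrt{\tfrac{\log p\,\log(np)}{n}}\Big)^{1/\beta_1},
$$
where $\beta_1>1$ is the growth exponent of the Fréchet objectives. Sure screening follows for gains that dominate $r_{n,p}$. The theorem requires $\log p=o(\sqrt n)$ and assumed convergence rates for sample eigenvectors. It is also conditional on an event $E_n$ on which all oracle sample objectives are uniformly curved.

More is known for scalar responses. Factor adjusted screening was studied by Wang (2012) and Fan, Ke and Wang (2020). For the Cox model, Bayle and Fan (2022) obtain sure screening when a covariance signal dominates $\sqrt{(\log p)/n}+p^{-1/2}$. Gains in $R^2$ behave like squared covariances, which suggests that $r_{n,p}$ is far from the true boundary. Existing results for random objects do not close this gap. Song and Han (2023) bound the effect of covariate errors on global Fréchet regression, but again with exponent $1/\beta_1$, and under a growth condition on sample objectives. The partial tests of Petersen, Liu and Divani (2021) and Song et al. (2026) concern a fixed number of observed predictors.

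We make three contributions. Write
$$
\varepsilon=\sqrt{\frac{\log p}{n}+\frac1p},\qquad \beta=\max(\beta_1,2),\qquad \alpha=\frac1{\beta-1}.
$$
First, we prove $\max_k|\widehat\Delta_k-\Delta_k|=O_p(\varepsilon^\alpha)$ for the same statistic. We use only a subset of the earlier regularity conditions, need neither $E_n$ nor correct specification, and require of the dimensions only that $\varepsilon\to0$. Second, we screen with the distance $\widehat D_k$ between the two fits. Under a condition with exponent $\gamma$ linking gains to distances, the required gain falls to $\varepsilon^{\alpha\gamma}$. We verify $\gamma=2$ for correctly specified models in convex Hilbert subsets and on compact manifolds. Third, we prove lower bounds that match both rates, in the worst case over response spaces and with misspecification allowed, for all $\beta\ge2$ and $1\le\gamma\le\beta$. The table shows the level that the smallest gain must dominate.

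| Result | Statistic | General level | Level when $\beta_1=\gamma=2$ |
|---|---|---|---|
| Xu et al. (2026) | $\widehat\Delta_k$ | $r_{n,p}$ | $\big(\frac{\log p\,\log(np)}{n}+\frac{\log(np)}p\big)^{1/4}$ |
| Theorem 3.1 | $\widehat\Delta_k$ | $\varepsilon^{\alpha}$ | $\big(\frac{\log p}n+\frac1p\big)^{1/2}$ |
| Theorem 3.2 | $\widehat D_k$ | $\varepsilon^{\alpha\gamma}$ | $\frac{\log p}n+\frac1p$ |

Several ingredients are borrowed. Obtaining the exponent $1/(\beta-1)$ from Lipschitz increments of the objective is standard for Fréchet estimators (Petersen and Müller, 2019; Schötz, 2019). Iao, Zhou and Müller (2025) obtain such an exponent for estimated predictors in local regression. The mean square rate for estimated factors goes back to Bai and Ng (2002). The statistic $\widehat D_k$ is modelled on the Wasserstein $F$-statistics of Petersen, Liu and Divani (2021).

Section 2 gives a stability theorem for one regression. Section 3 describes the screening rules and their guarantees, Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

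## 2 Global Fréchet regression and $R^2_\oplus$ with perturbed predictors

Let $Y$ take values in a metric space $(\Omega,d)$, and let $Z\in\mathbb R^q$ have mean $\mu$ and nonsingular covariance $\Sigma$. Define
$$
s(z,t)=1+(z-\mu)^\top\Sigma^{-1}(t-\mu),\qquad M(\omega,t)=\mathbb E[s(Z,t)d^2(Y,\omega)].
$$
The regression function $m(t)$ minimizes $M(\cdot,t)$. With $V=\inf_\omega\mathbb E d^2(Y,\omega)$, put $R_\oplus^2=1-\mathbb Ed^2(Y,m(Z))/V$. The model is *correctly specified* if $m(Z)$ is almost surely the unique conditional Fréchet mean of $Y$ given $Z$. We assume this only where stated.

Let $(Y_i,Z_i)$, $i\le n$, be i.i.d. copies, and suppose that only approximations $\widehat Z_i$ are available. Form $\widehat s$ from their sample mean and covariance. Let the fit $\widehat m_j$ be any measurable point that minimizes
$$
\widehat M_j(\omega)=\frac1n\sum_{i=1}^n\widehat s(\widehat Z_i,\widehat Z_j)d^2(Y_i,\omega)
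$$
to within $1/n$. Put $\widehat V=\inf_\omega n^{-1}\sum_id^2(Y_i,\omega)$ and $\widehat R_\oplus^2=1-n^{-1}\sum_jd^2(Y_j,\widehat m_j)/\widehat V$.

The weights are invariant under invertible affine maps of the predictor, so we take $\mu=0$ and $\Sigma=I$. We write $|\cdot|$ for Euclidean and Hilbert norms, $\|\cdot\|$ for the operator norm, $B_\omega(\rho)$ for a closed ball and $N$ for covering numbers. Fix a constant $A\ge1$.

**(A1)** $V\ge1/A$, and one of the following holds.

- (a) $\operatorname{diam}\Omega\le A$, and $\int_0^1\sqrt{\log N(v\rho,B_\omega(\rho),d)}\,dv\le A$ for all $\omega\in\Omega$ and $\rho>0$.
- (b) $\Omega$ is a closed convex subset of a separable Hilbert space $\mathcal H$, and $\|d(Y,o)\|_{\psi_2}\le A$ for some $o\in\Omega$.

**(A2)** The coordinates of $Z$ have $\psi_2$-norm at most $A$.

**(A3)** For some $\beta\ge2$ and a measurable $m$, almost surely,
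$$
M(\omega,Z)-M(m(Z),Z)\ge A^{-1}d^\beta(\omega,m(Z))\quad\text{for all }\omega\in\Omega .
$$

**Remark 1.** These conditions follow from (A1)–(A5) of Xu et al. (2026), with $\beta=\max(\beta_1,2)$. Their local growth and separation conditions combine into (A3) because $\Omega$ is bounded. Their local entropy bound gives (A1)(a) for $\rho\le2$, and their global one gives it for $\rho>2$. Under (A1)(b), $m(t)$ is the projection of $\mathbb E[s(Z,t)Y]$ onto $\Omega$, so (A3) holds automatically with $\beta=2$. This case needs no entropy condition and includes the whole Wasserstein space $\mathcal W_2(\mathbb R)$.

Below, $c$ and $C$ denote positive constants that depend only on $A$, the exponents and the fixed dimensions, unless stated otherwise.

**Theorem 2.1.** *Assume (A1)–(A3), $n\ge3$ and $\log n\le x\le cn$. There is an event of probability at least $1-Ce^{-x}$ on which the following holds for every array $(\widehat Z_i)$ with*
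$$
e_Z:=\Big(\frac1n\sum_i|\widehat Z_i-Z_i|^2\Big)^{1/2}\le c .
$$
*The sample covariance of $(\widehat Z_i)$ is nonsingular, and*
$$
\Big(\frac1n\sum_jd^{2\beta-2}(\widehat m_j,m(Z_j))\Big)^{1/(2\beta-2)}+|\widehat R_\oplus^2-R_\oplus^2|\le C\Big(\sqrt{x/n}+e_Z\Big)^{\alpha}.
$$

The approximations may depend on the whole sample, and only their mean square error matters. The proof compares the feasible objective directly with the population objective, so it needs no curvature of any sample objective.

## 3 Methodologies

### 3.1 Two screening rules

We observe i.i.d. pairs $(Y_i,X_i)$ with $X_i=\mathbf Bf_i+u_i\in\mathbb R^p$ and $f_i\in\mathbb R^K$. In matrix form, $\mathbf X=\mathbf F\mathbf B^\top+\mathbf U$. For a generic observation, put $Z_0=f$ and $Z_k=(f^\top,u_k)^\top$. Let $m_k$ and $R^2_{\oplus,k}$ belong to the regression of $Y$ on $Z_k$. Define
$$
\Delta_k=R^2_{\oplus,k}-R^2_{\oplus,0},\qquad
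\mathcal M=\{k:\mathbb P(m_k(Z_k)\ne m_0(f))>0\},\qquad \Delta_{\min}=\min_{k\in\mathcal M}\Delta_k,
$$
with $\min\emptyset=\infty$. Features outside $\mathcal M$ have $\Delta_k=0$. We call the model correctly specified if all $p+1$ regressions are. In that case $\mathcal M=\{k:\Delta_k>0\}$, which is the active set of Xu et al. (2026).

Fix a power $r\ge1$ and a threshold $\tau$. The procedure is as follows.

1. Let $\widehat{\mathbf F}$ contain the $K$ leading eigenvectors of $\mathbf X\mathbf X^\top$, scaled by $\sqrt n$. Let $\widehat{\mathbf P}$ project onto their span, and put $\widehat{\mathbf U}=(I-\widehat{\mathbf P})\mathbf X$.
2. Compute fits $\widehat m_{j0}$ from the predictors $\widehat f_i$, and fits $\widehat m_{jk}$ from $(\widehat f_i^\top,\widehat u_{ik})^\top$.
3. For $k=1,\dots,p$, compute
$$
\widehat\Delta_k=\widehat R^2_{\oplus,k}-\widehat R^2_{\oplus,0},\qquad \widehat D_k=\Big(\frac1n\sum_jd^r(\widehat m_{jk},\widehat m_{j0})\Big)^{1/r}.
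$$
4. Return $\widehat{\mathcal M}_\Delta=\{k:\widehat\Delta_k\ge\tau\}$ or $\widehat{\mathcal M}_D=\{k:\widehat D_k\ge\tau\}$.

The first rule is that of Xu et al. (2026). The second uses the same fits and has the same computational cost.

### 3.2 Theoretical results

We need the following conditions on the predictors.

**(B1)** $K$ is fixed and known.

**(B2)** $f$ and $u$ are centered, $\mathbb Eff^\top=I$ and $\mathbb Efu^\top=0$. Each of their coordinates has $\psi_2$-norm at most $A$.

**(B3)** $\|\mathbf B\|_{\max}\le A$ and $\lambda_{\min}(\mathbf B^\top\mathbf B)\ge p/A$. The matrix $\Sigma_u=\operatorname{Cov}(u)$ satisfies $\|\Sigma_u\|\le A$ and has diagonal entries at least $1/A$.

Using an estimate $\widehat K$ adds $\mathbb P(\widehat K\ne K)$ to the failure probabilities below. Conditions (B2) and (B3) are part of the assumptions of Xu et al. (2026), and they imply (A2) for every standardized $Z_k$, after enlarging $A$. We say that the *standing conditions* hold if (B1)–(B3) hold and (A1) and (A3) hold for $k=0,\dots,p$, with common $A$ and $\beta$.

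**Theorem 3.1.** *Assume the standing conditions. For each $\eta\in(0,1)$ there are $C_\eta,\varepsilon_\eta>0$ such that, whenever $\varepsilon\le\varepsilon_\eta$,*
$$
\mathbb P\Big(\max_{1\le k\le p}|\widehat\Delta_k-\Delta_k|\le C_\eta\,\varepsilon^\alpha\Big)\ge1-\eta .
$$
*Consequently, if $\varepsilon\to0$, $\varepsilon^\alpha=o(\tau)$ and $\Delta_{\min}>2\tau$, then $\mathbb P(\widehat{\mathcal M}_\Delta=\mathcal M)\to1$.*

Since $r_{n,p}\ge\varepsilon^{1/\beta_1}$ and $\alpha>1/\beta_1$, the rate improves for every $\beta_1>1$.

Screening can succeed below the level $\varepsilon^\alpha$, because a small gain may correspond to a much larger distance between the regression functions. The next condition quantifies this.

**(C1)** For some $\gamma\in[1,\beta]$ and all $k$,
$$
\Delta_k\le A\,\mathbb E\min\{1,d(m_k(Z_k),m_0(f))\}^\gamma .
$$

**Proposition 3.1.** *Under the standing conditions, (C1) holds, after enlarging $A$ by an amount independent of $n$ and $p$, in each of these cases:*

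1. *with $\gamma=1$, if (A1)(a) holds;*
2. *with $\gamma=2$, if (A1)(b) holds and either the model is correctly specified or $\Omega=\mathcal H$;*
3. *with $\gamma=2$, if $\Omega$ is a fixed compact connected Riemannian manifold without boundary and the model is correctly specified.*

**Theorem 3.2.** *Assume the standing conditions and (C1), and fix $r\in[\gamma,2\beta-2]$. For each $\eta\in(0,1)$ there are $C_\eta,\varepsilon_\eta>0$ such that, whenever $\varepsilon\le\varepsilon_\eta$, with probability at least $1-\eta$,*
$$
\max_{k\notin\mathcal M}\widehat D_k\le C_\eta\varepsilon^\alpha\qquad\text{and}\qquad \Delta_k\le C_\eta(\widehat D_k+\varepsilon^\alpha)^\gamma\quad\text{for all }k.
$$
*Consequently, suppose that $\varepsilon\to0$ and $\Delta_{\min}/\varepsilon^{\alpha\gamma}\to\infty$. Then $\widehat D_k$ ranks all active features strictly above all inactive ones with probability tending to one. Moreover, $\mathbb P(\widehat{\mathcal M}_D=\mathcal M)\to1$ for any $\tau$ with $\tau/\varepsilon^\alpha\to\infty$ and $\Delta_{\min}/\tau^\gamma\to\infty$.*

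The choice $r=2$ is admissible whenever $\gamma\le2$, whatever $\beta$ is. In Hilbert subsets the distance also estimates small gains more accurately than Theorem 3.1 guarantees.

**Corollary 3.1.** *In case 2 of Proposition 3.1, take $\beta=r=2$. If $\varepsilon\le\varepsilon_\eta$, then with probability at least $1-\eta$,*
$$
\big|\widehat D_k^2/\widehat V-\Delta_k\big|\le C_\eta\big(\varepsilon\sqrt{\Delta_k}+\varepsilon^2\big)\quad\text{for all }k .
$$

**Remark 2.** If $\Omega=\mathcal H$ and exact minimizers are used, the fits are nested least squares fits, and $\widehat D_k^2/\widehat V=\widehat\Delta_k$ by Pythagoras' theorem. For such responses the original rule already works at the level $(\log p)/n+1/p$.

## 4 Lower bounds

**Theorem 4.1.** *Let $\beta\ge2$ and $\gamma\in[1,\beta]$. There are a compact metric space $\Omega_\beta$ and constants $A,c,\varepsilon_0>0$, depending only on $\beta$ and $\gamma$, with the following property. Let $\mathcal P_\gamma$ be the class of models on $\Omega_\beta$ with $K=1$ that satisfy the standing conditions, (C1) and $\Delta_{\min}\ge c\varepsilon^{\alpha\gamma}$. Suppose $\varepsilon\le\varepsilon_0$.*

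1. *Every screening rule $\widehat{\mathcal M}$ based on $(Y_i,X_i)_{i\le n}$ satisfies*
$$
\sup_{\mathcal P_\gamma}\mathbb P\big(\mathcal M\not\subseteq\widehat{\mathcal M}\ \text{ or }\ |\widehat{\mathcal M}\setminus\mathcal M|>\sqrt p\big)\ge\tfrac12 .
$$
2. *If $\gamma=1$, then all estimators $\check\Delta_1,\dots,\check\Delta_p$ satisfy*
$$
\sup_{\mathcal P_1}\mathbb P\big(\max_k|\check\Delta_k-\Delta_k|\ge c\varepsilon^\alpha/2\big)\ge\tfrac12 .
$$
3. *If $\gamma=\beta$, part 1 remains true over the correctly specified models in $\mathcal P_\gamma$. If $\gamma=\beta=2$, this also holds with $\Omega_\beta$ replaced by any closed convex subset of a separable Hilbert space that has at least two points. The constants then depend on that set.*

Thus the rates in Theorems 3.1 and 3.2 are minimax, and tolerating $\sqrt p$ false positives does not lower the signal level. The term $(\log p)/n$ is the price of locating one feature among $p$. The term $1/p$ comes from a failure of identification. We exhibit two factor models with the same observable law, one with no active feature and one with all features active.

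Part 2 uses misspecified models. The next result shows that correct specification does not improve the rate of $\widehat\Delta_k$ itself.

**Proposition 4.1.** *Let $\beta\ge2$, $n\to\infty$, $\log p=o(n)$ and $n=o(p\log p)$. There are correctly specified models on $\Omega_\beta$, satisfying the standing conditions, in which the statistics computed from exact minimizers obey*
$$
\mathbb P\big(\max_k|\widehat\Delta_k-\Delta_k|\ge c\varepsilon^\alpha\big)\to1 .
$$

## 5 Concluding remarks

Under the standing conditions, the gains can be estimated at rate $\varepsilon^{1/(\beta-1)}$. Under (C1) as well, they can be screened at level $\varepsilon^{\gamma/(\beta-1)}$. Neither order can be improved over these classes. For correctly specified models with sub-Gaussian responses in $\mathcal W_2(\mathbb R)$, the screening boundary is $(\log p)/n+1/p$.

Some questions remain. Among correctly specified models, we have not determined the minimax rate for estimating the gains, or the screening boundary when $\gamma<\beta$. We have not shown that $\widehat\Delta_k$ reaches the level of Theorem 3.2 for $\gamma>1$ outside the setting of Remark 2. Our thresholds are specified only in order, and we report no numerical comparison of the two rules.

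## Supplementary Material

### S.1 Ancillary lemmas

We use the notation of Section 2, and put $W=(1,Z^\top)^\top$, $m_j=m(Z_j)$ and $\delta=\sqrt{x/n}$.

In case (A1)(a), let $h_\omega(y)=d^2(y,\omega)$, $g(\omega)=0$ and $\Lambda(y)=2A$. In case (A1)(b), place the origin at $o$ and let $h_\omega(y)=-2\langle y,\omega\rangle$, $g(\omega)=|\omega|^2$ and $\Lambda(y)=2|y|$. In both cases $d^2(y,\omega)-h_\omega(y)-g(\omega)$ does not depend on $\omega$. Also $\Lambda(Y)$ is sub-Gaussian, and
$$
|h_\omega(y)-h_{\omega'}(y)|\le\Lambda(y)\,d(\omega,\omega').
$$
Define
$$
G(\omega,\omega')=\mathbb E[W(h_\omega-h_{\omega'})(Y)],\qquad \Gamma_n=\frac1n\sum_iW_iW_i^\top,
$$
and let $G_n$ be the sample version of $G$. By Cauchy–Schwarz, $|G(\omega,\omega')|\le Cd(\omega,\omega')$.

We use Bernstein's inequality for norms (Yurinsky, 1995, Chapter 3). If at most $n$ independent elements $\xi_i$ of a separable Banach space have norms with $\psi_1$-norm at most $b$, then, with probability at least $1-e^{-x}$,
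$$
\Big\|\sum\xi_i\Big\|\le\mathbb E\Big\|\sum\xi_i\Big\|+Cb(\sqrt{nx}+x).\tag{S.1}
$$

**Lemma S.1.** *Assume (A1)–(A3), $n\ge3$ and $\log n\le x\le n$. With probability at least $1-Ce^{-x}$:*

1. $\|\Gamma_n-I\|\le C\delta$ *and* $n^{-1}\sum_i\Lambda^2(Y_i)\le C$;
2. $|(G_n-G)(\omega,m_j)|\le C\delta\{d(\omega,m_j)+1/n\}$ *for all $j\le n$ and $\omega\in\Omega$;*
3. $|n^{-1}\sum_jd^2(Y_j,m_j)-\mathbb Ed^2(Y,m(Z))|+|\widehat V-V|\le C\delta$.

*Proof.* Part 1 is the scalar Bernstein inequality.

For part 2 in case (b), $G_n-G$ is linear in $\omega-\omega'$. It suffices to show $|n^{-1}\sum_iW_{il}Y_i-\mathbb EW_lY|\le C\delta$ for each coordinate $l$. The left side has expectation at most $Cn^{-1/2}$, so this follows from (S.1).

In case (a), fix $j$ and condition on $(Y_j,Z_j)$, which fixes $m_j$. For a coordinate $l$ and a radius $\rho$, consider the continuous random functions
$$
\xi_i(\omega)=W_{il}(h_\omega-h_{m_j})(Y_i)-G_l(\omega,m_j),\qquad \omega\in B_{m_j}(\rho),\quad i\ne j .
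$$
They are independent and centered, with supremum norm at most $C\rho(1+|W_{il}|)$. After symmetrization, and given the data, their sum has sub-Gaussian increments for the metric $2A(\sum_iW_{il}^2)^{1/2}d$. Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) and (A1)(a) give $\mathbb E\sup|\sum_{i\ne j}\xi_i|\le C\rho\sqrt n$. By (S.1), the supremum is at most $C\rho\sqrt{nx}$ outside an event of probability $e^{-3x}$.

Take a union bound over $j$, $l$ and the radii $\rho=2^a/n$ with $0\le a\le\lceil\log_2(nA)\rceil$. The total failure probability is at most $Cn(\log n)e^{-3x}\le Ce^{-x}$. Every $\omega$ lies in one of these balls with $\rho\le2\{d(\omega,m_j)+1/n\}$. The omitted term $i=j$ contributes at most $Cn^{-1}(1+|W_j|)d(\omega,m_j)$. Since $\max_j|W_j|\le Cx$ with probability at least $1-Ce^{-x}$, and $x/n\le\delta$, part 2 follows.

For part 3, $d(Y,m(Z))$ is sub-Gaussian. This is clear in case (a). In case (b) it follows from $|m(t)|\le|\mathbb E[s(Z,t)Y]|\le C(1+|t|)$. Bernstein's inequality then bounds the first term. In case (a), apply the argument above with a fixed center, radius $A$ and the constant coordinate of $W$, and add Hoeffding's inequality at the center. This bounds $\sup_\omega|n^{-1}\sum_id^2(Y_i,\omega)-\mathbb Ed^2(Y,\omega)|$, and hence $|\widehat V-V|$, by $C\delta$. In case (b), use $\widehat V=n^{-1}\sum_i|Y_i|^2-|\bar Y|^2$ together with Bernstein's inequality and (S.1). ∎

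**Lemma S.2.** *Assume (B1)–(B3). If $n$ is large enough in terms of $\eta$, then with probability at least $1-\eta$,*
$$
n^{-1/2}\|(I-\widehat{\mathbf P})\mathbf F\|\le C_\eta(n^{-1/2}+p^{-1/2}).
$$

*Proof.* Write $\mathbf X\mathbf X^\top=\mathbf F\mathbf B^\top\mathbf B\mathbf F^\top+\mathbf E$. Then
$$
\|\mathbf E\|\le2\|\mathbf F\|\,\|\mathbf U\mathbf B\|_F+n\|\Sigma_u\|+\|\mathbf U^\top\mathbf U-n\Sigma_u\|_F .
$$
We have $\mathbb E\|\mathbf U\mathbf B\|_F^2=n\operatorname{tr}(\mathbf B^\top\Sigma_u\mathbf B)\le Cnp$ and $\mathbb E\|\mathbf U^\top\mathbf U-n\Sigma_u\|_F^2\le Cnp^2$. By Markov's inequality, with probability at least $1-\eta$,
$$
\|\mathbf F^\top\mathbf F/n-I\|\le\tfrac12\qquad\text{and}\qquad\|\mathbf E\|\le C_\eta np(p^{-1/2}+n^{-1/2}).
$$
Weyl's inequality gives $\|(I-\widehat{\mathbf P})\mathbf X\mathbf X^\top\|=\lambda_{K+1}(\mathbf X\mathbf X^\top)\le\|\mathbf E\|$. Hence $\|(I-\widehat{\mathbf P})\mathbf F\mathbf B^\top\mathbf B\mathbf F^\top\|\le2\|\mathbf E\|$. Multiply on the right by $\mathbf F(\mathbf F^\top\mathbf F)^{-1}(\mathbf B^\top\mathbf B)^{-1}$, whose norm is at most $C/(p\sqrt n)$. ∎

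### S.2 Proof of Theorem 2.1

Work on the event of Lemma S.1. Let $\widehat W_i$, $\widehat\Gamma$ and $\widehat G$ be the versions of $W_i$, $\Gamma_n$ and $G_n$ built from $\widehat Z_i$. Cauchy–Schwarz gives
$$
\|\widehat\Gamma-\Gamma_n\|\le Ce_Z,\qquad |(\widehat G-G_n)(\omega,\omega')|\le Ce_Z\,d(\omega,\omega').
$$
For small $c$, therefore, $\widehat\Gamma$ is invertible and $\|\widehat\Gamma^{-1}-I\|\le C(\delta+e_Z)$. It follows that
$$
|\widehat\Gamma^{-1}\widehat G(\omega,m_j)-G(\omega,m_j)|\le C(\delta+e_Z)\{d(\omega,m_j)+1/n\}.\tag{S.2}
$$

Block inversion shows that $\widehat s(\widehat Z_i,\widehat Z_j)=\widehat W_j^\top\widehat\Gamma^{-1}\widehat W_i$. The sample and population weights both average to one, so
$$
\begin{aligned}
\widehat M_j(\omega)-\widehat M_j(m_j)&=g(\omega)-g(m_j)+\widehat W_j^\top\widehat\Gamma^{-1}\widehat G(\omega,m_j),\\
M(\omega,Z_j)-M(m_j,Z_j)&=g(\omega)-g(m_j)+W_j^\top G(\omega,m_j).
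\end{aligned}
$$
By (S.2), these two increments differ by at most $b_j\{d(\omega,m_j)+1/n\}$, where
$$
b_j=C\{|\widehat Z_j-Z_j|+(\delta+e_Z)|W_j|\},\qquad \frac1n\sum_jb_j^2\le C(\delta+e_Z)^2 .
$$

Take $\omega=\widehat m_j$ and write $d_j=d(\widehat m_j,m_j)$. The sample increment is at most $1/n$, so (A3) yields
$$
A^{-1}d_j^\beta\le b_j(d_j+1/n)+1/n .
$$
If $d_j>n^{-1/2}$, then $1/n\le\delta d_j\le d_j$, and hence $d_j^{\beta-1}\le A(2b_j+\delta)$. Otherwise $d_j^{\beta-1}\le n^{-1/2}\le\delta$. Squaring and averaging gives $n^{-1}\sum_jd_j^{2\beta-2}\le C(\delta+e_Z)^2$, which bounds the first term of the theorem.

Since $2\beta-2\ge2$, Minkowski's inequality now gives
$$
\Big|\Big(\frac1n\sum_jd^2(Y_j,\widehat m_j)\Big)^{1/2}-\Big(\frac1n\sum_jd^2(Y_j,m_j)\Big)^{1/2}\Big|\le\Big(\frac1n\sum_jd_j^2\Big)^{1/2}\le C(\delta+e_Z)^\alpha .
$$
Combine this with part 3 of Lemma S.1, $V\ge1/A$ and $\delta\le\delta^\alpha$ to bound the second term. ∎

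### S.3 Proofs for Section 3

**Proof of Theorem 3.1.** Let $\nu_k^2=\operatorname{Var}(u_k)$, let $\mathbf b_k^\top$ be row $k$ of $\mathbf B$, and let $\mathbf X_k$ and $\mathbf U_k$ denote columns. The standardized oracle design is $(\mathbf F,\mathbf U_k/\nu_k)$.

The matrix of weights $\widehat s/n$ is the orthogonal projector onto the span of the intercept and the design columns. The fits thus depend only on that span. On the event of Lemma S.2, and for small $\varepsilon$, the matrix $\widehat{\mathbf P}\mathbf F$ has rank $K$ and the same span as $\widehat{\mathbf F}$. We may therefore replace the feasible design by
$$
\big(\widehat{\mathbf P}\mathbf F,\ (\mathbf X_k-\widehat{\mathbf P}\mathbf F\mathbf b_k)/\nu_k\big).
$$
Its difference from the oracle design is $\big(-(I-\widehat{\mathbf P})\mathbf F,\ (I-\widehat{\mathbf P})\mathbf F\mathbf b_k/\nu_k\big)$. Consequently, for all $k$ simultaneously, including $k=0$,
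$$
e_Z\le C_\eta(n^{-1/2}+p^{-1/2})\le C_\eta\varepsilon.\tag{S.3}
$$

Next, $\log(np)/n\le3\varepsilon^2$. Indeed, $\log n\le2\log p$ if $p\ge\sqrt n$, and $(\log n)/n\le n^{-1/2}\le1/p$ otherwise. Apply Theorem 2.1 to the $p+1$ regressions with $x=2\log(np)$. The total failure probability is at most $C/p\le C\varepsilon^2$. After adjusting $\eta$, with probability at least $1-\eta$ we have, for all $k=0,\dots,p$,
$$
\Big(\frac1n\sum_jd^{2\beta-2}(\widehat m_{jk},m_k(Z_{jk}))\Big)^{1/(2\beta-2)}+|\widehat R_{\oplus,k}^2-R_{\oplus,k}^2|\le C_\eta\varepsilon^\alpha.\tag{S.4}
$$
This proves the uniform bound. The recovery statement follows because $\Delta_k=0$ outside $\mathcal M$. ∎

**Proof of Theorem 3.2.** Put $d_{jk}=d(m_k(Z_{jk}),m_0(f_j))$ and $D_k=(n^{-1}\sum_jd_{jk}^r)^{1/r}$. Since $1\le r\le2\beta-2$, the triangle inequality and (S.4) give
$$
\max_k|\widehat D_k-D_k|\le C_\eta\varepsilon^\alpha.\tag{S.5}
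$$
Outside $\mathcal M$ we have $D_k=0$ almost surely, which proves the first bound.

Let $\pi_k=\mathbb E\min(1,d_{1k})^\gamma$ and $x=2\log(np)$. By the multiplicative Chernoff bound, with probability at least $1-pe^{-x}$, for all $k$,
$$
D_k^\gamma\ge\frac1n\sum_j\min(1,d_{jk})^\gamma\ge\pi_k-\sqrt{2\pi_kx/n}\ge\frac{\pi_k}2-\frac xn .
$$
The first inequality uses $r\ge\gamma$. By (C1), $\Delta_k\le C(D_k^\gamma+\varepsilon^2)$. Since $\alpha\gamma\le\beta/(\beta-1)\le2$, we have $\varepsilon^2\le\varepsilon^{\alpha\gamma}$, and (S.5) gives the second bound.

On the same event, $\min_{k\in\mathcal M}\widehat D_k\ge(\Delta_{\min}/C_\eta)^{1/\gamma}-\varepsilon^\alpha$. The ranking and recovery statements follow because $\eta$ is arbitrary. ∎

**Proof of Proposition 3.1.** We have $V\Delta_k=\mathbb E\{d^2(Y,m_0(f))-d^2(Y,m_k(Z_k))\}$. Case 1 follows because $d^2(y,\cdot)$ is $2A$-Lipschitz and $d\le A\min(1,d)$.

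For case 2, let $\ell$ be the best affine predictor of $Y$ from $Z_k$, so that $m=m_k(Z_k)$ is its projection onto $\Omega$. We claim that $m=\ell$ almost surely. This is clear if $\Omega=\mathcal H$. Under correct specification, $m=\mathbb E(Y\mid Z_k)$, so $\ell-m$ is orthogonal to all affine functions of $Z_k$. Hence
$$
0=\mathbb E\langle\ell-m,\ell-\mathbb EY\rangle=\mathbb E|\ell-m|^2+\mathbb E\langle\ell-m,m-\mathbb EY\rangle .
$$
The last term is nonnegative by the projection inequality, because $\mathbb EY\in\Omega$. This proves the claim, for every $k\ge0$.

Put $w_k=u_k/\nu_k$ and $a_k=\mathbb E(Yw_k)$. As $w_k$ is uncorrelated with $(1,f)$,
$$
m_k(Z_k)-m_0(f)=a_kw_k,\qquad V\Delta_k=|a_k|^2\le V\le C.\tag{S.6}
$$
The Paley–Zygmund inequality gives $\mathbb P(|w_k|\ge1/2)\ge c$. Thus $\mathbb E\min(1,|a_kw_k|)^2\ge c|a_k|^2\ge c\Delta_k$.

For case 3, squared distances on a compact manifold are uniformly semiconcave (Villani, 2009, third appendix to Chapter 10). That is, for all $y$, $b$ and tangent vectors $v$ at $b$,
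$$
d^2(y,\exp_bv)+d^2(y,\exp_b(-v))\le2d^2(y,b)+C|v|^2,
$$
with $C$ depending on the manifold. Let $F(\omega)=\mathbb E\{d^2(Y,\omega)\mid Z_k\}$, and let $b=m_k(Z_k)$ be its minimizer. Averaging over $y$ and using $F(\exp_b(-v))\ge F(b)$ gives $F(\exp_bv)-F(b)\le C|v|^2$. Choose a shortest $v$ with $\exp_bv=m_0(f)$, take expectations, and use the boundedness of $\Omega$. ∎

**Proof of Corollary 3.1.** By (S.6) and part 1 of Lemma S.1, $D_k^2=V\Delta_k\{1+O(\varepsilon)\}$ uniformly in $k$. Also $\widehat V=V\{1+O(\varepsilon)\}$ and $0\le\Delta_k\le1$. Then (S.5) gives $|\widehat D_k\widehat V^{-1/2}-\Delta_k^{1/2}|\le C_\eta\varepsilon$, which implies the claim. ∎

### S.4 Proofs for Section 4

**The response space.** Let $\mathcal Y=\{\pm e_1,\pm e_2\}\subset\mathbb R^2$, with labels $\sigma(\pm e_1)=1$ and $\sigma(\pm e_2)=-1$. Let $\Omega_\beta$ be the disjoint union of $\mathcal Y$ and $[0,1]$. Use Euclidean distances within each part, and set
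$$
d^2(y,a)=\frac54+\frac14\Big\{\frac{a^\beta}\beta-\sigma(y)a\Big\},\qquad y\in\mathcal Y,\ a\in[0,1].
$$
Distances between the parts lie in $[1,1.3]$, and nonzero distances within $\mathcal Y$ lie in $[\sqrt2,2]$. Moreover, $|d(y,a)-d(y,a')|\le|a-a'|/4$. These facts give all triangle inequalities. The space is compact, and a ball of radius $\rho$ is covered by $C/v$ balls of radius $v\rho$ for $0<v\le1$. So it satisfies the geometric conditions of (A1)(a).

In each model below we specify a label $\sigma\in\{-1,1\}$ through its conditional mean. Given everything else, $Y$ is uniform on the two points with that label. Let $\ell_k$ be the best affine predictor of $\sigma$ from $Z_k$. Then
$$
M_k(y,t)=2\quad(y\in\mathcal Y),\qquad M_k(a,t)=\frac54+\frac14\Big\{\frac{a^\beta}\beta-\ell_k(t)a\Big\}\quad(a\in[0,1]).
$$
Hence $m_k=\varphi(\ell_k)$, where $\varphi(l)=\min(1,l_+^\alpha)$. In the same way, the unique conditional Fréchet mean is $\varphi(\mathbb E[\sigma\mid Z_k])$.

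First-order optimality and the inequality $|a^{\beta-1}-b^{\beta-1}|\ge|a-b|^{\beta-1}$ for $a,b\ge0$ show that $M_k(a,t)$ exceeds its minimum by at least $|a-m_k(t)|^\beta/(4\beta)$. On $\mathcal Y$ the excess is at least $3/4$. Thus (A3) holds. All our models have $\mathbb E\sigma\le0$, so $V=5/4$.

**Proof of Theorem 4.1.**

*Step 1: the gain of an active feature.* Let $S\equiv1$ if $\gamma=\beta$. Otherwise let $S$ be uniform on $\{0,\sqrt2\}$. In both cases $\mathbb ES^2=1$. For $0<\theta\le1/4$, put
$$
\psi=\tfrac12\theta^{\alpha(\gamma-1)}(S^2-1),\qquad\text{so that }|\psi|\le\tfrac12 .
$$
Suppose that $u_k=Sw$, where $w$ is a sum of independent uniform signs scaled to unit variance. Suppose also that $f$, $S$ and $w$ are independent, that $\theta|u_k|\le1$, and that
$$
\mathbb E(\sigma\mid f,S,u_k)=\theta u_k+\psi.\tag{S.7}
$$
Then $\ell_0=0$ and $\ell_k=\theta u_k$, so $m_0=0$ and $m_k=(\theta u_k)_+^\alpha$. Using $1+\alpha=\alpha\beta$,
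$$
5\Delta_k=\mathbb E\Big(\sigma m_k-\frac{m_k^\beta}\beta\Big)=\Big(1-\frac1\beta\Big)\theta^{\alpha\beta}\,\mathbb E(u_k)_+^{\alpha\beta}+\frac{\theta^{\alpha\gamma}}2\,\mathbb E[(S^2-1)S^\alpha]\,\mathbb Ew_+^\alpha .
$$
By Khintchine's inequality, the moments of $w_+$ appearing here are bounded above and below. If $\gamma=\beta$, the second term vanishes. If $\gamma<\beta$, then $\mathbb E[(S^2-1)S^\alpha]=2^{\alpha/2-1}$ and $\theta^{\alpha\beta}\le\theta^{\alpha\gamma}$. In either case
$$
\Delta_k\asymp\theta^{\alpha\gamma}\asymp\mathbb Em_k^\gamma .
$$
So feature $k$ is active and satisfies (C1).

*Step 2: the case $(\log p)/n\ge1/p$.* Take $\theta=\frac14\sqrt{(\log p)/n}$. Let $f,w_1,\dots,w_p$ be independent uniform signs, independent of $S$, and put $u_l=Sw_l$ and $X_l=f+u_l$. Given these variables, let $\sigma$ have mean $\psi$ under $P_0$ and mean $\psi+\theta u_k$ under $P_k$.

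Conditions (B2) and (B3) hold with $\Sigma_u=I$. Under $P_k$, feature $k$ satisfies (S.7), and $\ell_l=0$ for $l\ne k$. Thus $\mathcal M=\{k\}$. Since $\theta\ge\varepsilon/6$, we have $P_k\in\mathcal P_\gamma$ for suitable $A$ and $c$.

Even if the latent variables are observed, the likelihood ratio $L_k$ of the sample satisfies
$$
\mathbb E_0L_k^2=\Big(1+\mathbb E\frac{\theta^2u_k^2}{1-\psi^2}\Big)^n\le e^{4n\theta^2/3}=p^{1/12}.
$$
Under $P_k$, success of the rule implies the event $\mathcal A_k=\{k\in\widehat{\mathcal M},\ |\widehat{\mathcal M}|\le2\sqrt p\}$. As $\sum_kP_0(\mathcal A_k)\le2\sqrt p$, some $k$ has $P_0(\mathcal A_k)\le2p^{-1/2}$. For this $k$, Cauchy–Schwarz gives $P_k(\mathcal A_k)\le(2p^{-5/12})^{1/2}$. This is at most $1/2$ for small $\varepsilon_0$, because $p\ge\varepsilon_0^{-2}$.

*Step 3: the case $(\log p)/n<1/p$.* Take $\theta=1/(4\sqrt p)\ge\varepsilon/6$. Let $\xi$ be a uniform sign. Let each of $v_0,\dots,v_p$ be $p^{-1/2}$ times a sum of $p-1$ uniform signs. All these signs and $S$ are independent. Define one law for the observables by
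$$
X_k=v_0+Sv_k+S\xi/\sqrt p,\qquad \mathbb E(\sigma\mid\xi,S,v_0,\dots,v_p)=S\xi/4+\psi .
$$
This law has two factor representations:
$$
\begin{aligned}
Q_0:&\quad f=v_0+S\xi/\sqrt p, && \mathbf b_k=1, && u_k=Sv_k;\\
Q_1:&\quad f=v_0/\sqrt{1-1/p}, && \mathbf b_k=\sqrt{1-1/p}, && u_k=S(v_k+\xi/\sqrt p).
\end{aligned}
$$
Both satisfy (B2) and (B3). Indeed, $\Sigma_u=(1-1/p)I$ under $Q_0$, and $\Sigma_u=(1-1/p)I+\mathbf 1\mathbf 1^\top/p$ under $Q_1$.

Under $Q_0$, each $v_k$ is centered and independent of $(\sigma,S,f)$. Thus $\ell_k=\ell_0$ for all $k$, and $\mathcal M=\emptyset$. Under $Q_1$, put $w=v_k+\xi/\sqrt p$. Exchangeability of its $p$ signs gives $\mathbb E(\xi\mid w)=w/\sqrt p$. So (S.7) holds for every $k$, with $\theta|u_k|\le\sqrt2/4$, and $\mathcal M=\{1,\dots,p\}$. Both models belong to $\mathcal P_\gamma$.

Success requires $|\widehat{\mathcal M}|\le\sqrt p$ under $Q_0$ and $|\widehat{\mathcal M}|=p$ under $Q_1$. These events are disjoint and the observable laws agree, so one of them has probability at most $1/2$. This proves part 1.

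*Step 4: parts 2 and 3.* In $\mathcal P_1$, each gain is either zero or at least $c\varepsilon^\alpha$. If all estimation errors are below $c\varepsilon^\alpha/2$, thresholding at that level recovers $\mathcal M$. So part 2 follows from part 1.

If $\gamma=\beta$, then $\psi=0$ and $\mathbb E(\sigma\mid Z_k)$ is affine in every model above. For $Q_0$, this uses $\mathbb E(\xi\mid f)=f/\sqrt p$. All the models are therefore correctly specified.

Finally, suppose that a closed convex set contains $o\pm z$ with $z\ne0$. Use the same models with $S\equiv1$ and $Y=o+\sigma z$. Then $m_k=o+\ell_kz$ and the active sets are unchanged. Each active gain equals $\theta^2$, and (C1) holds by Proposition 3.1. The arguments of Steps 2 and 3 apply as before. ∎

**Proof of Proposition 4.1.** Let $T$ be uniform on $\{0,1,2\}$, and put $f=\sqrt{3/2}\,(T-1)$ and $X_k=f+u_k$. The $u_k$ are independent uniform signs, independent of $(T,Y)$. Let $\mathbb E(\sigma\mid T)$ equal $-1/8$, $0$ and $-5/8$ at $T=0,1,2$.

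Then $\ell_k=-T/4$ for every $k$. Both $\ell_k$ and the conditional mean of $\sigma$ are nonpositive. So the model is correctly specified, with $m_k(Z_k)=0$ and $\Delta_k=0$.

The assumptions on $n$ and $p$ give $\varepsilon\sim\sqrt{(\log p)/n}$ and $n^{-1/2}+p^{-1/2}=o(\varepsilon)$. All stochastic orders below are uniform in $k$. Put
$$
\rho_i=\sigma_i+T_i/4,\qquad\theta_k=\frac1n\sum_i\rho_iu_{ik},\qquad\theta_0=0 .
$$
Then $1/2\le|\rho_i|\le3/2$, and $\theta_k=O_p(\varepsilon)$ by Hoeffding's inequality.

Let $H_k$ and $\widehat H_k$ be the oracle and feasible least squares projectors, and let $\|\cdot\|_n$ denote the root mean square over the sample. By (S.3) and part 1 of Lemma S.1, $\|\widehat H_k-H_k\|=o_p(\varepsilon)$, and the oracle Gram matrices are $I+O_p(\varepsilon)$. The sample means of $\rho_i$ and $\rho_if_i$ are $O_p(n^{-1/2})$. Therefore
$$
\|\widehat H_k\sigma-(-T/4+\theta_k\mathbf U_k)\|_n=o_p(\varepsilon),
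$$
where the term $\theta_k\mathbf U_k$ is absent for $k=0$. Viewed as a vector in $\mathbb R^2$, $Y$ has conditional mean zero, so similarly $\|\widehat H_kY\|_n=O_p(\varepsilon)$.

The $j$th feasible objective equals $2-2\langle(\widehat H_kY)_j,y\rangle$ at $y\in\mathcal Y$, and it equals $5/4$ at $0\in[0,1]$. Hence $\widehat m_{jk}=\varphi((\widehat H_k\sigma)_j)$ unless $|(\widehat H_kY)_j|\ge3/8$. The latter happens for a fraction $O_p(\varepsilon^2)$ of the indices $j$.

The function $\varphi$ is $\alpha$-Hölder. For $k=0$ and for all $k$ with $0\le\theta_k\le1/4$, it follows that
$$
\frac1n\sum_jd\big(\widehat m_{jk},\,\theta_k^\alpha\mathbf 1\{T_j=0,u_{jk}=1\}\big)=o_p(\varepsilon^\alpha),
$$
where the second argument is read as $0$ for $k=0$. Moreover, $n^{-1}\sum_j\sigma_j\mathbf 1\{T_j=0,u_{jk}=1\}=-1/48+o_p(1)$ and $\widehat V=5/4+o_p(1)$. Substituting into the formula for $d^2$ gives, for these $k\ge1$,
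$$
\widehat\Delta_k=-\theta_k^\alpha/240+o_p(\varepsilon^\alpha).
$$

It remains to show that $\max_k\theta_k\ge c\varepsilon$ with probability tending to one. Condition on $(\rho_i)$, so that the $\theta_k$ are independent. Split the sample into $J=\lfloor(\log p)/5\rfloor$ blocks, each of size at least $n/(2J)$. By symmetry and the Paley–Zygmund inequality, the sum of $\rho_iu_{ik}$ over one block is at least $\frac14\sqrt{n/(2J)}$ with probability at least $3/32$. Hence
$$
\mathbb P\big(\theta_k\ge\sqrt{J/(32n)}\ \big|\ (\rho_i)\big)\ge(3/32)^J\ge p^{-1/2}.
$$
Some $k$ reaches this level with probability at least $1-e^{-\sqrt p}$, which completes the proof. ∎

## References

Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. *Econometrica* 70, 191–221.

Bayle, P. and Fan, J. (2022). Factor-augmented regularized model for hazard regression. arXiv:2210.01067.

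Fan, J., Ke, Y. and Wang, K. (2020). Factor-adjusted regularized model selection. *Journal of Econometrics* 216, 71–85.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B* 70, 849–911.

Iao, S. I., Zhou, Y. and Müller, H.-G. (2025). Deep Fréchet regression. *Journal of the American Statistical Association*. arXiv:2407.21407.

Petersen, A., Liu, X. and Divani, A. A. (2021). Wasserstein $F$-tests and confidence bands for the Fréchet regression of density response curves. *Annals of Statistics* 49, 590–611.

Petersen, A. and Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *Annals of Statistics* 47, 691–719.

Schötz, C. (2019). Convergence rates for the generalized Fréchet mean via the quadruple inequality. *Electronic Journal of Statistics* 13, 4280–4345.

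Song, D. and Han, K. (2023). Errors-in-variables Fréchet regression with low-rank covariate approximation. arXiv:2305.09282.

Song, W., Dubey, P., Müller, H.-G. and Petersen, A. (2026). Inference for Fréchet regression. arXiv:2605.19519.

Tian, B., Kang, J. and Zhong, W. (2025). Feature screening for metric space-valued responses based on Fréchet regression with its applications. *Biometrics* 81.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

Wang, H. (2012). Factor profiled sure independence screening. *Biometrika* 99, 15–28.

Xu, M., Cai, L., Shi, Y., Guo, X. and Hu, Q. (2026). Multicollinearity-agnostic feature screening for non-Euclidean responses: a factor adjusted approach. arXiv:2609.08178.

Yurinsky, V. (1995). *Sums and Gaussian Vectors*. Lecture Notes in Mathematics 1617. Springer.
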